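# Variable Length Path Coupling Without Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinary path coupling gives polynomial mixing bounds even when the contraction factor $\beta$ equals one. We show that the variable length path coupling theorem of Hayes and Vigoda has no such extension. Throughout, chains hold with probability at least $1/4$, and move between the two states of each generating pair with probability at least $p$. We construct such a chain, non-reversible and with constant $p$, that has a partial coupling of length *one or two* with $\beta<1$, and whose mixing time is exponential in the diameter $d_{\max}$.

In contrast, for any *fixed* length $M$ we prove that $\beta\le1$ implies mixing time $O_\epsilon(d_{\max}^2/p+Md_{\max}^{1+\epsilon}/\sqrt p)$. For small constant $p$ and polynomial $M$ this is optimal up to a factor $d_{\max}^{o(1)}$. If every transition joins a generating pair, then $\beta\le1$ with variable length at most $M$ gives mixing time $O(Mp^{-2M}d_{\max}^2)$, and an exponential dependence on $M$ is necessary. Exponential mixing with $\beta<1$ also occurs for a heat-bath Glauber dynamics, under the Hamming metric and the stopping rule that Hayes and Vigoda use for colorings.

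## 1 Introduction

### Overview

Path coupling, due to Bubley and Dyer [3], bounds the mixing time of a Markov chain using couplings defined only on a set $S$ of neighboring pairs of states. Hayes and Vigoda [6], building on Dyer et al. [5], allowed these couplings to run for a random time $T$. If $T\le M$ and the expected distance shrinks by a factor $\beta<1$, they obtain mixing time $O(M\log(4d_{\max})/(1-\beta))$, where $d_{\max}$ is the diameter. This is the same bound as for couplings of fixed length $M$. Variable length couplings were later used in one of the first proofs of rapid mixing for colorings of general graphs below $11\Delta/6$ colors [4].

For one-step couplings, the factor $1/(1-\beta)$ can be removed. Bordewich and Dyer [1] showed that $\beta\le1$ already gives mixing time $O(d_{\max}^2/p)$ for the lazy chain, where $p$ bounds from below the transition probabilities across pairs in $S$. The same estimate underlies much of the theory of chains with non-negative Ollivier curvature (see Münch [9] and Münch and Salez [10]).

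We ask whether the theorem of Hayes and Vigoda can be improved in this way. It cannot, even for $T\in\{1,2\}$. Yet the improvement holds for every fixed length. Thus fixed and variable lengths, which give the same bound in [6], are exponentially far apart at $\beta=1$.

### Path Coupling at $\beta=1$

We assume throughout that the chain holds with probability at least $1/4$, and crosses each pair in $S$, in either direction, with probability at least $p$.

Our main result is a non-reversible chain with $p=1/500$, $T\in\{1,2\}$ and $\beta<1$, whose mixing time is $2^{\Omega(d_{\max})}$. For constant $p$, the bound $2^{O(d_{\max})}$ holds with no coupling at all. The construction uses the freedom, allowed in [6], to make the partial coupling non-Markovian.

For a fixed length $M$, one can try to apply [1, 10] to the $M$-step chain. But that chain may cross a pair in $S$ with probability exponentially small in $M$, and then the resulting bound is exponential in $M$. We prove a bound that is linear in $M$. To our knowledge, no subexponential dependence was known. For small constant $p$ and $M=d_{\max}^{\,a}$ with $a\ge0$ fixed, we find that the worst possible mixing time is $d_{\max}^{\,\max\{2,\,1+a\}+o(1)}$.

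The same method treats variable lengths when every transition of the chain joins a pair in $S$. In that case the dependence on $M$ is exponential, and we give upper and lower bounds of this form.

The closest work on stopping times is by Bordewich, Dyer and Karpinski [2]. They improve the bounds of [6] for Markovian couplings by converting a stopping time analysis into a one-step analysis in a new metric. Their bounds retain the factor $1/(1-\beta)$. Distances in their metric can be of order $1-\beta$, so combining it with [1] does not remove this factor.

### Application to Glauber Dynamics

In their application to colorings, Hayes and Vigoda use the Hamming metric and the maximal one-step coupling, and stop when the Hamming distance first changes. We exhibit a heat-bath Glauber dynamics on $\{0,1\}^n$ for which this procedure has $\mathbb E(T)\le n$ and $\beta<1$, while the mixing time is $2^{\Omega(n)}$.

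For comparison, consider any chain satisfying our assumptions with $d_{\max}\le n$ and $p=\Omega(1/n)$. A coupling of fixed length $M\le n^{3/2-\epsilon}$ with $\beta\le1$ gives mixing time $O(n^3)$, the bound previously known for $M=1$.

## 2 Preliminaries

We write $\Omega$ for the finite state space, $P$ for the transition matrix, $\pi$ for the stationary distribution, and $\delta_x$ for the point mass at $x$. A signed measure $\nu$ has positive and negative parts $\nu^+,\nu^-$. When $\nu$ has total mass zero, its total variation norm is
$$\|\nu\|=\nu^+(\Omega)=\max_{A\subseteq\Omega}\nu(A).$$
The mixing time $\tau_{\rm mix}$ is the least $t$ such that $\|\delta_xP^t-\pi\|\le1/4$ for all $x$. We use the bottleneck bound [7, Theorem 7.4]: if $0<\pi(A)\le1/2$, then
$$\tau_{\rm mix}\ge\frac{\pi(A)}{4\sum_{x\in A,\,y\notin A}\pi(x)P(x,y)}.\tag{1}$$

**Definition 1.** A *path-generating set* is the edge set $S$ of a connected graph on $\Omega$, with positive integer weights. Its shortest path metric is $d$, and its diameter is $d_{\max}$. For $0<p\le1/4$, the chain is *$p$-elliptic* if $P(x,x)\ge1/4$ for all $x$, and $P(x,y),P(y,x)\ge p$ for all $\{x,y\}\in S$. The chain is *local* if $\{x,y\}\in S$ whenever $x\ne y$ and $P(x,y)>0$.

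An elliptic chain is irreducible and aperiodic.

For $\nu$ of total mass zero, let $\|\nu\|_d$ be the maximum of $\nu(f)$ over functions $f$ that are 1-Lipschitz for $d$. This is a norm. By Kantorovich duality, if $\mu,\mu'$ are nonnegative measures of equal mass, then $\|\mu-\mu'\|_d$ is the least cost of transporting $\mu$ to $\mu'$.

**Definition 2** (following [6]). A *partial coupling* assigns to each pair $\{x,y\}\in S$ a random finite length $T\ge1$ and random sequences $x=X_0,\dots,X_T$ and $y=Y_0,\dots,Y_T$. For every $t\ge0$ we require
$$\mathbb E\big(\delta_{X_{T\wedge t}}P^{\,t-(T\wedge t)}\big)=\delta_xP^t,\tag{2}$$
and likewise for $Y$. Its contraction factor is
$$\beta=\max_{\{x,y\}\in S}\frac{\mathbb E\,d(X_T,Y_T)}{d(x,y)}.$$
It has *length at most $M$* if $T\le M$ for all pairs, and *fixed length $M$* if $T=M$ for all pairs.

We exclude $T=0$, which would give $\beta=1$ for every chain. Condition (2) holds whenever $X$ is a copy of the chain stopped at a randomized stopping time.

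**Theorem 3** (Hayes and Vigoda [6, Theorem 5]). *If a partial coupling has length at most $M$ and $\beta<1$, then $\tau_{\rm mix}\le M\lceil\ln(4d_{\max})/(1-\beta)\rceil$.*

## 3 Statement of Results

Our main result shows that the factor $1/(1-\beta)$ in Theorem 3 remains necessary even when it is exponential in the diameter. All our examples have unit weights.

**Theorem 4.** *Let $L\ge50$ be an integer and let $14^{-L}\le\eta\le1/20$. There is a $(1/500)$-elliptic chain with $d_{\max}=10L$ that has a partial coupling with $T\in\{1,2\}$ and $\beta\le1-\eta$, and for which*
$$\tau_{\rm mix}\ge\frac1{12\eta}.$$
*In particular, the mixing time can be as large as $14^{d_{\max}/10}/12$.*

Fixed lengths behave differently.

**Theorem 5.** *(a) For each $0<\epsilon\le1$ there is a constant $C_\epsilon$ with the following property. If a $p$-elliptic chain has a partial coupling of fixed length $M$ with $\beta\le1$, then*
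$$\tau_{\rm mix}\le C_\epsilon\left(\frac{d_{\max}^2}{p}+\frac{M\,d_{\max}^{1+\epsilon}}{\sqrt p}\right).$$

*(b) For all integers $m\ge8$ and $1\le M\le2^{m/2}$, there is a $(1/16)$-elliptic chain with $2m\le d_{\max}\le4m$ that has a partial coupling of fixed length $M$ with $\beta<1$, and for which $\tau_{\rm mix}\ge mM/(8\lceil\log_2(mM)\rceil)$.*

For local chains, variable lengths still give a bound.

**Theorem 6.** *(a) If a local $p$-elliptic chain has a partial coupling of length at most $M$ with $\beta\le1$, then $\tau_{\rm mix}\le CMp^{-2M}d_{\max}^2$, where $C$ is an absolute constant.*

*(b) For every integer $m\ge2$, there is a reversible, local, $(1/8)$-elliptic chain with $d_{\max}=2m$ that has a partial coupling of length at most $100m$ with $\beta<1$, and for which $\tau_{\rm mix}\ge2^m$.*

**Remark 7.** **A.** A $p$-elliptic chain moves between any two states in exactly $d_{\max}$ steps with probability at least $p^{d_{\max}}$. Hence $\tau_{\rm mix}\le d_{\max}\lceil2p^{-d_{\max}}\rceil$, and the last claim of Theorem 4 is optimal up to the base of the exponential.

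**B.** The walk on a path that steps each way with probability $p$ has $\beta\le1$ at every fixed length, and mixes in time $\Theta(d_{\max}^2/p)$. So both terms in Theorem 5(a) are needed.

**C.** Hayes and Vigoda observe that a sufficiently long fixed length can always replace a variable length. By Theorem 5(a), for the chain of Theorem 4 with $\eta=14^{-L}$, a fixed length achieving $\beta\le1$ in the same metric must be $\Omega(14^L/L^2)$.

**D.** The upper bounds assume neither reversibility nor a Markovian coupling. The chain of Theorem 4 is not reversible, and some of its holding probabilities are below $1/2$. We do not know whether length two suffices without these features.

## 4 Proof of Theorem 4

The chain has two distant traps. Coupled copies occasionally need to enter opposite traps, which is expensive in the metric $d$. We add two nearby states whose transitions are identical except for the trap they lead to. The coupling pays for the distance between these two states instead, and uses its second step to cancel the resulting discrepancy. The following lemma makes this exchange possible.

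**Lemma 8.** *Let $c$ be a signed measure of total mass zero with $c^+\le\delta_xP$ and $c^-\le\delta_yP$. Then the pair $(x,y)$ has a partial coupling with $T\in\{1,2\}$ and*
$$\mathbb E\,d(X_T,Y_T)=\|(\delta_x-\delta_y)P-c\|_d+\|cP\|_d.$$

*Proof.* With probability $1-\|c\|$, set $T=1$. Draw $(X_1,Y_1)$ from an optimal coupling of the normalizations of $\delta_xP-c^+$ and $\delta_yP-c^-$.

Otherwise set $T=2$, and draw $(X_2,Y_2)$ from an optimal coupling of the normalizations of $c^+P$ and $c^-P$. Then choose $X_1=u$ with probability proportional to $c^+(u)P(u,X_2)$, and choose $Y_1$ in the same way from $c^-$ and $Y_2$.

Now $X_1$ has law $\delta_xP$, and $\Pr(T=2,X_1=u,X_2=v)=c^+(u)P(u,v)$. Thus $X$ is a copy of the chain stopped at a randomized stopping time. The same holds for $Y$. The expected distance is the sum of the two transport costs. $\square$

### 4.1 Construction of the chain

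The states form two paths: a *main path* $-5L,\dots,5L$ and a *gadget* $g_{-10},\dots,g_{10}$. The set $S$ consists of the edges of these paths together with $\{0,g_0\}$. So $d_{\max}=10L$. The *right trap* is $\{4L,\dots,5L\}$, and the *left trap* is its mirror image.

We first define a kernel
$$P_0(z,\cdot)=0.3\,\delta_z+0.05\,R(z,\cdot)+J(z),$$
whose three terms we call *holding*, *stepping* and *jumping*. For $z$ on the main path, $R(z,\cdot)$ is uniform on the $S$-neighbors of $z$. For $z$ in the gadget, $R(z,\cdot)$ is uniform on the 22 states $0,g_{-10},\dots,g_{10}$. Each $J(z)$ is a measure of mass $0.65$, defined next.

On the right trap, let $J(z)=0.65\,\delta_{5L}$. Restrict $P_0$ to this trap by turning the step from $4L$ to $4L-1$ into a self-loop. Let $\kappa_+$ be the stationary distribution of the restricted chain, and let $\kappa_-$ be its mirror image. For $a,u\in[-1,1]$, set
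$$\mu(a,u)=(0.2-0.15a)\,\delta_{g_{10}}+(0.2+0.15a)\,\delta_{g_{-10}}+\frac{1+u}8\kappa_++\frac{1-u}8\kappa_-.$$
The remaining jump measures are as follows.

- In the gadget, $J(g_j)=\mu(j/10,\,j/10)$.
- For $|i|\le20$, $J(i)=\mu(0,\,i/20)$.
- For $20\le i\le4L$, $J(i)$ interpolates linearly between $\mu(0,1)$ and $0.65\,\delta_{5L}$.
- For $i\le-20$, $J(i)$ is determined by the symmetry $i\mapsto-i$, $g_j\mapsto g_{-j}$.

Finally, we add a *restart*:
$$P(z,\cdot)=(1-2\eta)P_0(z,\cdot)+2\eta\,\delta_0.$$
Since $\eta\le1/20$, each holding probability is at least $0.27$. Each pair in $S$ is crossed with probability at least $0.9\cdot0.05/22>1/500$.

### 4.2 Analysis of the partial coupling

Let
$$\Gamma=\delta_{g_{10}}-\delta_{g_{-10}},\qquad\Lambda=\kappa_+-\kappa_-,\qquad\chi=\Lambda/4-\Gamma.$$
Then $\|\Gamma\|_d=20$. Also $\Gamma R=0$ and $\mu(1,1)-\mu(-1,-1)=-0.3\Gamma+\Lambda/4$, so $\Gamma P_0=\Lambda/4$.

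The restricted chain can be at $4L$ only if its last $L$ non-holding moves were all steps. Hence $\kappa_+(4L)\le(0.05/0.7)^L=14^{-L}$. Since $\kappa_+P_0-\kappa_+=0.025\,\kappa_+(4L)(\delta_{4L-1}-\delta_{4L})$, we obtain
$$\|\chi P_0\|_d=\tfrac14\|\Lambda P_0-\Lambda\|_d\le14^{-L}\le\eta.\tag{3}$$

For a pair $(x,y)$ in $S$, write $\partial=\delta_x-\delta_y$. We choose $c\in\{0,\chi/40,\chi/20\}$ so that
$$c^+\le\delta_xP_0,\qquad c^-\le\delta_yP_0,\qquad\|\partial P_0-c\|_d\le1.\tag{4}$$
Note that $\chi^+=\kappa_+/4+\delta_{g_{-10}}$ and $\chi^-=\kappa_-/4+\delta_{g_{10}}$. For an edge of the main path, $\|\partial R\|_d\le3$, and $\|\partial R\|_d\le1$ unless the edge contains $0$. Up to symmetry there are five cases.

1. *$(x,y)=(g_{j+1},g_j)$.* Take $c=\chi/20$. In $J(x)$, the coefficient of $\delta_{g_{-10}}$ is at least $1/20$ and that of $\kappa_+$ is at least $1/80$. So $c^+\le J(x)$, and symmetrically $c^-\le J(y)$. We have $\partial P_0=0.3\partial-0.015\Gamma+\Lambda/80$. Hence $\partial P_0-c=0.3\partial+0.035\Gamma$, which has norm at most $0.3+0.7=1$.

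2. *$(x,y)=(i+1,i)$ with $-20\le i<20$.* Take $c=\chi/40$. In $J(x)$, the coefficient of $\delta_{g_{-10}}$ is $0.2$ and that of $\kappa_+$ is at least $1/160$. So $c^+\le J(x)$, and symmetrically $c^-\le J(y)$. Here $\partial P_0-c=0.3\partial+0.05\,\partial R+\Gamma/40$, which has norm at most $0.95$.

3. *$(x,y)=(i+1,i)$ with $20\le i<4L$.* Take $c=0$. Transporting $\mu(0,1)$ to the state $5L$ costs at most $0.4(5L+11)+L/4$. Since $L\ge50$,
$$\|\partial P_0\|_d\le0.35+\frac{2.25L+4.4}{4L-20}\le1.$$

4. *$(x,y)=(i+1,i)$ with $4L\le i<5L$.* Take $c=0$. The jump measures agree, so $\|\partial P_0\|_d\le0.35$.

5. *$(x,y)=(0,g_0)$.* Take $c=0$. The jump measures agree and $\|\partial R\|_d\le12$, so $\|\partial P_0\|_d\le0.9$.

This proves (4). Every $\nu$ of total mass zero satisfies $\nu P=(1-2\eta)\nu P_0$. Apply Lemma 8 to $P$ with the measure $(1-2\eta)c$. By (3) and (4),
$$\beta\le(1-2\eta)(1+\eta)\le1-\eta.$$

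### 4.3 Lower bound on the mixing time

Start the chain at $5L$. To leave the right trap, it must either restart, or make a step after which the next $L$ non-holding moves are all steps. The move types at different times are independent. By a union bound, the chain leaves by time $t$ with probability at most $t(2\eta+14^{-L})\le3\eta t$.

By symmetry, the right trap has stationary probability at most $1/2$. The distance from stationarity at time $t$ is therefore at least $1/2-3\eta t$. This gives $\tau_{\rm mix}\ge1/(12\eta)$. $\square$

## 5 Proof of Theorems 5 and 6

The proofs for one-step couplings [1, 10] show that the distance between the two copies fluctuates. We use the fluctuations of a single copy instead. If neighboring states remain distinguishable for a long time, then the probability of ending in a distinguishing set varies steeply across some edges. We show that the uncoupled mass stays near such edges. There, ellipticity forces a bounded martingale to accumulate variance, which it cannot do for long.

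### 5.1 The tagged arc

Fix a $p$-elliptic chain and a partial coupling of length at most $M$ with $\beta\le1$. An *arc* is an ordered pair $e=(x,y)$ with $\{x,y\}\in S$. Write
$$d(e)=d(x,y),\qquad\hat e=\frac{\delta_x-\delta_y}{d(e)},\qquad a(s)=\max_e\|\hat eP^s\|.$$
The function $a$ is nonincreasing, is at most 1, and decays exponentially. Summing along shortest paths gives
$$\|\delta_xP^s-\pi\|\le d_{\max}\,a(s).\tag{5}$$

We follow a single arc through repeated applications of the partial coupling. This adapts the spine method for branching processes (see [8]). Fix a shortest path for every ordered pair of states. Run the partial coupling from $e$, and set
$$Q(e;e',r)=\frac{d(e')}{d(e)}\Pr\big(T=r,\text{ and }e'\text{ lies on the path from }X_T\text{ to }Y_T\big).$$
These numbers sum to $\mathbb E\,d(X_T,Y_T)/d(e)\le1$. Give the remaining probability to $(e',r)=(\dagger,M)$, where $\dagger$ is a dummy arc with $\hat\dagger=0$. Also let $Q(\dagger;\dagger,M)=1$. By (2), for $s\ge M$,
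$$\hat eP^s=\sum_{e',r}Q(e;e',r)\,\hat e'P^{s-r}.\tag{6}$$

Given an arc $e_0$, let $(e_j,\sigma_j)$ be the Markov chain that starts at $(e_0,0)$ and moves from $(e,\sigma)$ to $(e',\sigma+r)$ with probability $Q(e;e',r)$. For $s\ge0$, let $I_s$ be the first index $j$ with $\sigma_j>s-M$. Then $I_s$ is bounded and $\sigma_{I_s}\le s$. By (6) and optional stopping, every stopping time $I\le I_s$ satisfies
$$\hat e_0P^s=\mathbb E\big(\hat e_IP^{\,s-\sigma_I}\big).\tag{7}$$
For fixed length $M$, we have $\sigma_j=jM$.

### 5.2 Slow times

Fix $\alpha\in[1/2,1)$, and define $\theta$ by $\theta^{1-\alpha}=(1-\alpha)/32$. Note that $\theta\le1/32$.

**Definition 9.** A time $t\ge1$ is *slow* if $\gamma=a(t)$ satisfies
$$\gamma\ge\frac M{\theta t}\qquad\text{and}\qquad a(s)\le\gamma\,(t/s)^\alpha\quad\text{for }1\le s\le t.$$

Fix a slow time $t$. Choose an arc $e_0$ and a set $A$ with $\hat e_0P^t(A)=\gamma$. Define
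$$\nu_s=\hat e_0P^s\quad(s\ge0),\qquad f_s=P^{t-s}\mathbf 1_A\quad(s\le t).$$
Let $N=\lfloor\theta t/M\rfloor$ and $H=2NM$. Since $\gamma\le1$, we have $N\ge1$ and
$$\theta t/2\le NM\le\theta t.\tag{8}$$

For $\sigma\le t$, call $(e,\sigma)$ *steep* if $\hat e(f_\sigma)\ge\gamma/2$. Since $d(e)\ge1$, the values of $f_\sigma$ at the endpoints of $e$ then differ by at least $\gamma/2$. The dummy arc is never steep.

Let $\mathcal T=\{NM,(N+1)M,\dots,(2N-1)M\}$. For $s\in\mathcal T$, let $B_s$ be the set of states $u$ with the following property: some steep pair $(e,\sigma)$ is a possible value of $(e_{I_s},\sigma_{I_s})$, and $P^{s-\sigma}(z,u)>0$ for an endpoint $z$ of $e$.

**Lemma 10.** $\sum_{s\in\mathcal T}\nu_s^+(B_s)\ge N\gamma/2$.

*Proof.* Let $F$ be the first index $j\le I_H$ for which $(e_j,\sigma_j)$ is not steep, with $F=\infty$ if there is none. For $j\le I_H$,
$$\hat e_j(f_{\sigma_j})\le a(t-H)\le\frac\gamma{1-H/t}\le\gamma(1+2H/t).$$
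Apply (7) with $s=t$ and $I=F\wedge I_H$, and evaluate on $A$. This gives
$$\gamma\le\gamma(1+2H/t)-\frac\gamma2\Pr(F<\infty),$$
so $\Pr(F<\infty)\le8NM/t$.

For $s\in\mathcal T$, apply (7) with $I=F\wedge I_s$. The outcomes with $F>I_s$ contribute a measure supported on $B_s$. Hence
$$\nu_s^+(\Omega\setminus B_s)\le\mathbb E\big(a(s-\sigma_F);\,F\le I_s\big).$$
For a fixed outcome, the arguments $s-\sigma_F$ that occur are nonnegative and at least $M$ apart. Since $a$ is nonincreasing,
$$\begin{aligned}\sum_{s\in\mathcal T}\nu_s^+(\Omega\setminus B_s)&\le\frac{8NM}t\sum_{i=0}^{N-1}a(iM)\\&\le\frac{8NM}t\left(1+\gamma\Big(\frac tM\Big)^\alpha\frac{N^{1-\alpha}}{1-\alpha}\right)\\&\le N\gamma\left(8\theta+\frac{8\theta^{1-\alpha}}{1-\alpha}\right)\le\frac{N\gamma}2.\end{aligned}$$
The lemma follows because $\nu_s^+(\Omega)\ge\|\nu_t\|=\gamma$ for each $s\in\mathcal T$. $\square$

Let $V_{s,\ell}(u)$ denote the variance of $f_s$ under the distribution $P^\ell(u,\cdot)$. The next lemma is the usual variance bound for a bounded martingale, applied to the measures $\nu_s^+$.

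**Lemma 11.** *Let $\ell\ge1$ and $NM\le s_0\le t$. Then*
$$\sum_s\nu_s^+(V_{s,\ell})\le\frac\gamma{2\theta},$$
*where the sum is over $s=s_0,s_0+\ell,s_0+2\ell,\dots$ with $s\le t$.*

*Proof.* Let $\Psi_s=\nu_s^+(f_{s-\ell}-f_{s-\ell}^2)\ge0$. We have $\nu_{s+\ell}^+\le\nu_s^+P^\ell$ and $P^\ell f_s=f_{s-\ell}$. Therefore
$$\Psi_{s+\ell}\le\nu_s^+\big(P^\ell(f_s-f_s^2)\big)=\Psi_s-\nu_s^+(V_{s,\ell}).$$
So the sum is at most $\Psi_{s_0}\le a(NM)/4$. By (8) and slowness, $a(NM)\le2\gamma/\theta$. $\square$

We will also use the following elementary fact. If a distribution gives mass at least $q$ to each of two distinct states $z,z'$, then
$$\operatorname{Var}(f)\ge\frac q2\big(f(z)-f(z')\big)^2.\tag{9}$$

### 5.3 Proof of Theorem 5(a)

Let $\alpha=1/(1+\epsilon)$. The constants $C_1,C_2$ below depend only on $\alpha$. We first bound $\gamma$ at a slow time $t$.

Write $P=\frac14I+\frac34P'$ with $P'$ stochastic. Each row of $P^{r+1}-P^r$ has norm at most the variation distance between $\mathrm{Bin}(r+1,3/4)$ and $\mathrm{Bin}(r,3/4)$. By unimodality this distance is at most the largest point mass of $\mathrm{Bin}(r,3/4)$, which is $O(1/\sqrt{r+1})$. Apply this matrix, with $r=\lfloor s/2\rfloor$, to $\hat eP^{\lceil s/2\rceil}$. For $\theta t/2\le s\le t$, that measure has norm at most $4\gamma/\theta$. So every arc $e$ satisfies
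$$\|\hat eP^{s+1}-\hat eP^s\|\le C_1\gamma/\sqrt t\qquad(\theta t/2\le s\le t).\tag{10}$$

Let $b=\min\{M,\lceil\sqrt t/(4C_1)\rceil\}$. Take $s\in\mathcal T$ and $0\le j<b$. By (10),
$$\nu_{s+j}^+(B_s)\ge\nu_s^+(B_s)-\gamma/4.$$

The length is fixed, so $\sigma_{I_s}=s$. Thus each $u\in B_s$ is *itself* an endpoint of an arc $e$ with $\hat e(f_s)\ge\gamma/2$. Applying (10) at the times from $t-s-j$ to $t-s$ gives $\hat e(f_{s+j})\ge\gamma/4$. By ellipticity, $P(u,\cdot)$ gives mass at least $p$ to both endpoints of $e$. So (9) gives $V_{s+j,1}(u)\ge p\gamma^2/32$.

The times $s+j$ are distinct. Lemma 10 and Lemma 11, with $\ell=1$, now give
$$b\cdot\frac{N\gamma}4\cdot\frac{p\gamma^2}{32}\le\frac\gamma{2\theta}.$$
By (8), every slow time therefore satisfies
$$\gamma^2\le\frac{128M}{\theta^2pbt}\le C_2\max\left\{\frac1{pt},\frac M{pt^{3/2}}\right\}.\tag{11}$$

Now define
$$\varphi(s)=\frac1{\sqrt{ps}}+\left(\frac M{s\sqrt p}\right)^\alpha,\qquad K=\sup_{s\ge1}\frac{a(s)}{\varphi(s)}.$$
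Since $a$ decays exponentially, the supremum is attained at some time $t$. Suppose $K\ge1/\theta$. From $K\varphi(t)=a(t)\le1$ we get $M/(t\sqrt p)\le1$. Hence
$$\varphi(t)\ge\frac1{\sqrt{pt}}+\frac M{t\sqrt p}.\tag{12}$$
In particular $a(t)\ge M/(\theta t)$. Also $a(s)\le K\varphi(s)\le a(t)(t/s)^\alpha$ for $s\le t$, because $\alpha\ge1/2$. So $t$ is slow.

By (12), the maximum in (11) is at most $\varphi(t)^2$, so $K^2\le C_2$. In all cases, then, $K\le K_0:=\max\{1/\theta,\sqrt{C_2}\}$. By (5), the distance from stationarity is at most $1/4$ once
$$s\ge\max\left\{\frac{(8K_0d_{\max})^2}p,\ \frac M{\sqrt p}(8K_0d_{\max})^{1+\epsilon}\right\}.\qquad\square$$

### 5.4 Proof of Theorem 6(a)

Let $\alpha=1/2$, and let $t$ be a slow time. Take $s\in\mathcal T$ and $u\in B_s$, with corresponding steep pair $(e,\sigma)$. Then $0\le s-\sigma<M$. By locality, both endpoints of $e$ are within $M$ edges of $u$ in the graph $(\Omega,S)$.

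Let $r=2M-(s-\sigma)$, so that $M<r\le2M$. Let $(Z_i)$ be the chain started at $u$. By following a path and then holding, $Z_r$ equals each endpoint of $e$ with probability at least $p^{2M}$. Since $\mathbb E(f_s(Z_{2M})\mid Z_r)=f_\sigma(Z_r)$, inequality (9) gives
$$V_{s,2M}(u)\ge\operatorname{Var}f_\sigma(Z_r)\ge p^{2M}\gamma^2/8.$$

Apply Lemma 11 with $\ell=2M$, once with $s_0=NM$ and once with $s_0=(N+1)M$. Together with Lemma 10, this gives
$$\frac{N\gamma}2\cdot\frac{p^{2M}\gamma^2}8\le\frac\gamma\theta,\qquad\text{so}\qquad\gamma^2\le\frac{32M}{\theta^2p^{2M}t}.$$

Let $K=\sup_{s\ge1}a(s)\sqrt{s/M}$. As before, if $K\ge1/\theta$ then a maximizing time is slow. Hence $K^2\le32\theta^{-2}p^{-2M}$ in all cases. By (5), the distance from stationarity is at most $1/4$ once $s\ge512\,\theta^{-2}Mp^{-2M}d_{\max}^2$. $\square$

### 5.5 Proof of Theorem 5(b)

Let $j=\lceil\log_2(mM)\rceil$, $D=m+j$ and $\rho=j/(mM)$. The hypotheses give $j\le m$ and $\rho\le1/2$. Let $(\Omega,S)$ be the path $-D,\dots,D$, and let $\bar z$ be the point of $[-m,m]$ nearest to $z$.

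With probability $\rho$, the chain restarts at $0$. Otherwise, from $z$:

- with probability $1/2$, it holds;
- with probability $1/4$, it steps in a uniformly random direction, staying put if the step would leave $\Omega$;
- with probability $1/4$, it jumps to $\pm D$, with respective probabilities $(1\pm\bar z/m)/2$.

This chain is $(1/16)$-elliptic.

Couple two adjacent copies using the same move types and directions, and couple their jumps maximally. Condition on there being no restart in $M$ steps. Before the first jump the distance is at most 1. At the first jump the copies coalesce except with probability at most $1/(2m)$, and their distance never exceeds $2D$. Therefore
$$\beta\le(1-\rho)^M\frac Dm\le e^{-j/m}(1+j/m)<1.$$

As in Section 4.3, the chain started at $D$ leaves $\{m,\dots,D\}$ by time $t$ with probability at most $t(\rho+2^{-j})\le2\rho t$. This set has stationary probability at most $1/2$. Hence $\tau_{\rm mix}\ge1/(8\rho)$. $\square$

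### 5.6 Proof of Theorem 6(b)

Let $(\Omega,S)$ be the path $-m,\dots,m$. The chain proposes each direction with probability $1/4$. It rejects moves leaving $\Omega$, accepts other moves away from $0$, and accepts moves toward $0$ with probability $1/2$. It is reversible with $\pi(z)\propto2^{|z|}$. Applying (1) to $\{1,\dots,m\}$ gives $\tau_{\rm mix}\ge2^{m+1}-2\ge2^m$.

Couple two adjacent copies using the same proposals and acceptance coins. Let $T_0$ be the first time their distance changes. Before $T_0$, the pair is $(k,k+1)$ up to reflection, where $0\le k<m$. There are two possible changes.

- With probability $1/4$, $k$ increases by one. At $k=m-1$, the copies coalesce instead.
- With probability $1/8$, $k$ decreases by one. At $k=0$, they split to distance two instead.

Assign the value $2^{-k}$ to a running pair, $2$ to a split pair, and $2^{-m}$ to a coalesced pair. This value is a bounded martingale. So the probability $q$ of splitting satisfies $2q+2^{-m}(1-q)\le1$. It follows that $q\le1/2$ and $2q\le1-2^{-m-1}$.

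In each step, the expectation of $2^{-k/2}\mathbf 1_{\{T_0>t\}}$ is multiplied by at most
$$\tfrac58+\tfrac14\,2^{-1/2}+\tfrac18\,2^{1/2}<e^{-1/50}.$$
Hence $\Pr(T_0>100m)\le2^{m/2}e^{-2m}<2^{-m-1}$. With $T=T_0\wedge100m$, we obtain
$$\mathbb E\,d(X_T,Y_T)\le2q+\Pr(T_0>100m)<1.\qquad\square$$

## 6 Glauber Dynamics

Let $n=2m$ and $\Omega=\{0,1\}^n$, and write $|x|$ for the number of ones in $x$. Consider the distribution $\pi(x)\propto2^{\,||x|-m|}$. Its heat-bath Glauber dynamics has the following transitions.

- Choose a site uniformly at random.
- With probability $2/3$, give it the majority value among the other $n-1$ sites. Otherwise give it the opposite value.

Let $S$ be the set of pairs differing at one site, so that $d$ is the Hamming distance. The chain is reversible, local and $1/(3n)$-elliptic. We couple two copies by updating the same site and coupling the new values maximally.

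**Theorem 12.** *Let $n\ge4$ be even, and let $T$ be the first time the Hamming distance changes under this coupling. Then $T$ is stochastically dominated by a geometric random variable of mean $n$, and $\beta<1$. However,*
$$\tau_{\rm mix}\ge\tfrac14\big((9/8)^{n/2}-1\big).$$

*Proof.* Updating the site of disagreement makes the copies coalesce. This happens with probability $1/n$ at each step, which proves the claim about $T$.

Before time $T$ the copies agree on $n-1$ sites. Let $k\in\{m,\dots,n-1\}$ count those holding the more common value. Apart from coalescence, the possible changes are:

- $k$ increases by one, with probability $2(n-1-k)/(3n)$;
- if $k>m$, then $k$ decreases by one, with probability $k/(3n)$;
- if $k=m$, then the copies split to distance two, with probability $m/(3n)$.

For the last case, suppose one of the $m$ sites holding the more common value is updated. The two copies see opposite majorities, so they disagree with probability $1/3$. If they agree, $k$ remains $m$.

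Define $\phi_{m-1}=2$, and $\phi_k=\phi_{k-1}\,k/(2(n-k))$ for $m\le k\le n-1$. Then $\phi_m=1$. Assign the value $\phi_k$ to a running pair, $\phi_{m-1}=2$ to a split pair, and $0$ to a coalesced pair. The expected change of this value in one step, multiplied by $n$, is
$$-\phi_k+\frac k3(\phi_{k-1}-\phi_k)+\frac{2(n-1-k)}3(\phi_{k+1}-\phi_k).$$
For $k<n-1$ this equals
$$\phi_k\left(-1+\frac{2(n-k)-k}3+\frac{(k+1)-2(n-1-k)}3\right)=0.$$
For $k=n-1$ the last term is absent, and the expression equals $-n\phi_k/3<0$.

The value is therefore a bounded supermartingale, and at time $T$ it equals $d(X_T,Y_T)$. Starting from $k=m$, the state $k=n-1$ is reached with positive probability, so $\mathbb E\,d(X_T,Y_T)<\phi_m=1$. From any other start, a split requires first reaching $k=m$, so the expectation is no larger. Thus $\beta<1$.

It remains to bound the mixing time. The normalizing constant of $\pi$ is at least $\sum_x2^{|x|-m}=(9/2)^m$. So the middle layer $\{|x|=m\}$ has probability $q\le4^m/(9/2)^m=(8/9)^m$. The set $A=\{|x|>m\}$ has probability $(1-q)/2$. By reversibility and symmetry, the stationary flow out of $A$ is at most $q/2$. Now (1) gives $\tau_{\rm mix}\ge(1-q)/(4q)$, which completes the proof. $\square$
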